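# Distance to a chain in monotone recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aslanyan and Sahakyan identify a monotone binary function on the grid $\{0,\dots,m\}^n$ by splitting the grid into binary cubes and running Hansel's algorithm on each cube independently. They derive exact formulas for the worst-case number of queries from Hansel's theorem. We give a short, self-contained proof of these formulas for all $m,n\ge1$, which includes Hansel's theorem as the case $m=1$. We keep Hansel's chains but do not need their relative complement property, the main step of the known proofs. One observation replaces it: between two comparable, non-adjacent vertices of a cube there is a vertex that is farther from a fixed maximal chain than at least one of the two.

*Keywords:* Monotone Boolean function; Grid; Recognition; Hamming distance

## 1. Introduction and preliminaries

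Recognition of monotone functions arises whenever a property passes from an object to its parts and is expensive to test. Consistency of a system of constraints is one example, and frequency of an itemset in a database is another. When items have multiplicities, the domain is a multi-valued grid rather than a binary cube.

G. Hansel [7] found the exact worst-case cost of recognition on the cube. V. Alekseev [2] carried his chain method over to grids. L. Aslanyan and H. Sahakyan [3] proposed instead to split the grid into cubes that can be processed in parallel. Their main complexity result [3, Theorem 5] gives the exact cost of this scheme, and its proof quotes Hansel's theorem for the work inside each cube.

In this note we prove that result from the definitions, Hansel's theorem included. The idea is that Hansel's algorithm examines vertices in order of decreasing distance from one maximal chain. The reason for its efficiency then becomes a statement about nearest points (Lemma 1), which involves no chain partition, no induction and no bracket matching.

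Let $m,n\ge 1$. We order $\Xi_{m+1}^n=\{0,1,\dots,m\}^n$ and $E^k=\{0,1\}^k$ coordinatewise. The *level* $|x|$ of a vertex is the sum of its coordinates. We write $C_k^j$ for the binomial coefficient, with $C_k^j=0$ for $j>k$. The two *middle levels* of $E^k$ are $\lfloor k/2\rfloor$ and $\lfloor k/2\rfloor+1$. Together they contain
$$\psi(k)=C_k^{\lfloor k/2\rfloor}+C_k^{\lfloor k/2\rfloor+1}$$
vertices.

A function $f$ with values in $\{0,1\}$ is *monotone* if $x\le z$ implies $f(x)\le f(z)$. An identification algorithm must recover an unknown monotone $f$ by asking an oracle for its values. Its *Shannon complexity* is the largest number of queries it makes on any such $f$. During a run on a cube, a vertex $x$ is *determined* if $x\le u$ for some $u$ with answer $0$, or $x\ge u$ for some $u$ with answer $1$. Directly from this definition,

$$\text{if } x\le y\le z \text{ and } y \text{ is determined, then } x \text{ or } z \text{ is determined.}\tag{1.1}$$

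Section 2 reviews the known proofs. Section 3 contains two lemmas on the distance to a chain, and Section 4 deduces the complexity formulas. Section 5 comments on their scope.

## 2. Overview of earlier work

The basic result for the cube is the following. We shall obtain it as a special case and do not assume it.

**Theorem 1** ([7]). *The least Shannon complexity of an identification algorithm on $E^k$ is $\psi(k)$.*

The lower bound comes from the majority function and goes back to V. Korobkov [9]. For the upper bound, Hansel uses the recursive partition into symmetric chains due to N. de Bruijn, C. Tengbergen and D. Kruyswijk [5]. His key lemma is the *relative complement property*: if $x<w<z$ are consecutive vertices of a chain, then the fourth vertex of the square $[x,z]$ lies on a chain with two fewer vertices.

There are two standard ways to verify this property. One follows triples and their complements through the recursion, distinguishing the positions a triple can have in the new chains. The other describes the chains by matching brackets in binary words, as in C. Greene and D. Kleitman [6], and examines how the matching changes when two letters are exchanged. D. Knuth gives an account in [8, Section 7.2.1.6]. G. Tonoyan [12] and N. Sokolov [11] obtained versions of the algorithm that need less memory.

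The cube-split of the grid was introduced in [3], and its implementation is described in [4]. The formulas in [3] are obtained by adding the costs in Theorem 1 over the cubes. For equality one also needs a single monotone function on the grid that is worst in all cubes at once. We supply one in Section 4.

Our proof borrows the chains, the use of (1.1) and the majority argument from these works. The quantity $\mu$ defined below is also known in other forms. It is the number of matched pairs in the bracketing of [6], and $k-\mu$ is the length of a longest non-increasing subsequence, a statistic studied by C. Schensted [10]. A related extremum of partial sums underlies M. Aigner's matching [1]. Our contribution is Lemma 1 and its use in place of the complement property. We know of no earlier proof along these lines.

## 3. On the distance to a maximal chain

**Reference chain.** For $0\le t\le k$, let $\gamma_t\in E^k$ consist of $t$ ones followed by $k-t$ zeros. With $d$ denoting Hamming distance, put
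$$\mu(x)=\min_{0\le t\le k} d(x,\gamma_t).$$

**Lemma 1.** *If $x<z$ differ in at least two coordinates, then there is a vertex $y$ with $x<y<z$ and $\mu(y)>\min\{\mu(x),\mu(z)\}$.*

**Proof.** Let $i$ be the first coordinate in which $x$ and $z$ differ, and put $y=(x_1,\dots,x_i,z_{i+1},\dots,z_k)$. Then $x<y<z$. Let $\gamma_t$ be a reference vertex nearest to $y$.

If $t\ge i$, then $z$ is nearer to $\gamma_t$ than $y$ is: we pass from $y$ to $z$ by raising coordinate $i$, where $\gamma_t$ has a one. If $t<i$, then $x$ is nearer: we pass from $y$ to $x$ by lowering coordinates after $i$, where $\gamma_t$ has zeros. ∎

**Hansel chains.** The single vertex of $E^0$ forms one chain. Each chain $c_1<\dots<c_r$ of $E^k$ gives the following two chains of $E^{k+1}$, the second being omitted if $r=1$:
$$c_10<\dots<c_r0<c_r1,\qquad\qquad c_11<\dots<c_{r-1}1 .$$
Here $x0$ and $x1$ denote $x$ with one coordinate appended. At every step the chains partition the cube.

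**Lemma 2.** *Each Hansel chain of $E^k$ runs through the levels $p,p+1,\dots,k-p$ for some $p\le k/2$, and $\mu=p$ on that chain.*

**Proof.** This is clear for $k=0$. The reference vertices of $E^{k+1}$ are $\gamma_00,\dots,\gamma_k0$ and $\gamma_k1$, so for $x\in E^k$
$$\mu(x0)=\mu(x),\qquad \mu(x1)=\min\{\mu(x)+1,\;k-|x|\}.\tag{3.1}$$
Suppose the claim holds for $c_1<\dots<c_r$ with the value $p$. Then $k-|c_j|$ equals $p$ for $j=r$ and exceeds $p$ for $j<r$. By (3.1), the claim holds for the first new chain with the value $p$, and for the second with the value $p+1$. ∎

For example, the chains of $E^3$ are $000<100<110<111$, on which $\mu=0$, and $001<101$ and $010<011$, on which $\mu=1$.

## 4. Identification of monotone functions

**Hansel's algorithm.** The algorithm has one stage for each chain length, beginning with the shortest. In a stage it queries vertices of the chains of that length until all their vertices are determined. It queries only vertices that were undetermined when the stage began, and none twice. The order of queries within a stage will not matter, nor whether vertices that become determined during the stage are skipped.

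**Cube-split.** Divide $\{0,\dots,m\}$ into the blocks $\{u,m-u\}$. The products of $n$ blocks partition $\Xi_{m+1}^n$; they are the vertical equivalence classes of [3]. Consider a product in which exactly $k$ blocks have two elements. Deleting the constant coordinates, and writing $0$ for a value below $m/2$ and $1$ for a value above it, gives an order isomorphism onto $E^k$. A monotone function on the grid therefore restricts to a monotone function on each of these cubes.

**Algorithm A1** ([3]).

- Form the cube-split of $\Xi_{m+1}^n$.
- Run Hansel's algorithm on every cube, using only the answers obtained in that cube.
- Output the union of the recovered restrictions.

**Theorem 2** (cf. [3, Theorem 5]). *For all $m,n\ge1$, Algorithm A1 identifies every monotone function $f:\Xi_{m+1}^n\to\{0,1\}$, and its Shannon complexity is*
$$\Delta_{A1}=\sum_{k=0}^n C_n^k\,(m/2)^k\left(C_k^{\lfloor k/2\rfloor}+C_k^{\lfloor k/2\rfloor+1}\right)\quad\text{for even } m,\tag{4.1}$$
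$$\Delta_{A1}=\left(\frac{m+1}{2}\right)^{n}\left(C_n^{\lfloor n/2\rfloor}+C_n^{\lfloor n/2\rfloor+1}\right)\quad\text{for odd } m.\tag{4.2}$$
*This complexity cannot be lowered by using other algorithms on the same cubes, provided each identifies every monotone function on its cube from answers in that cube alone.*

**Proof.** Every vertex is determined by the end of its stage, so A1 identifies $f$.

*Upper bound.* Consider a cube $E^k$ and a chain on which $\mu=p$. When its stage begins, every vertex with $\mu>p$ is determined, because it lies on a shorter chain by Lemma 2. Suppose three vertices of our chain are undetermined at that moment. Applying Lemma 1 to the lowest and highest of them, we find a determined vertex between two undetermined ones. This contradicts (1.1).

Thus a chain with $r$ vertices receives at most $\min\{2,r\}$ queries. By Lemma 2, this is exactly the number of its vertices in the two middle levels. Hence the cube receives at most $\psi(k)$ queries.

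*Lower bound.* Let $f^*(a)=1$ if and only if $a$ has more coordinates above $m/2$ than below $m/2$. This function is monotone on the grid. On each cube $E^k$ of the split it equals $1$ exactly when $|x|>k/2$. Changing this restriction at any one vertex of the two middle levels gives another monotone function on the cube. Any correct algorithm for the cube must therefore query all these vertices. So $f^*$ forces at least $\psi(k)$ queries in every cube simultaneously.

*Summation.* It follows that $\Delta_{A1}$ is the sum of $\psi(\text{dimension})$ over the cubes. For odd $m$ there are $(m+1)/2$ blocks, all of size two, which gives $((m+1)/2)^n$ cubes of dimension $n$. For even $m$ there are $m/2$ blocks of size two and one of size one, which gives $C_n^k(m/2)^k$ cubes of dimension $k$. These counts yield (4.2) and (4.1). ∎

For $m=1$ the split consists of a single cube, and Theorem 2 becomes Theorem 1.

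We also record the numerical size of these expressions.

**Corollary 1.** *Fix $m$, and put $q=1$ for odd $m$ and $q=m/(m+1)$ for even $m$. As $n\to\infty$,*
$$\Delta_{A1}\sim\frac{4(m+1)^n}{\sqrt{2\pi qn}}.$$

**Proof.** Both formulas say that $\Delta_{A1}/(m+1)^n$ is the expectation of $\psi(K)/2^K$, where $K$ is binomial with parameters $n$ and $q$. This ratio is at most $1$, and Stirling's formula gives $\psi(k)/2^k\sim4/\sqrt{2\pi k}$. By Chebyshev's inequality, $|K-qn|\le n^{4/5}$ outside an event of probability $O(n^{-3/5})=o(n^{-1/2})$. The claim follows. ∎

For odd $m$ this agrees with [3]. For even $m$ it corrects the order $4m^n/\sqrt{2\pi n}$ stated there, which accounts only for the last summand of (4.1).

## 5. Concluding remarks

The proof uses the chains only to count queries. By Lemma 2, Hansel's algorithm can be stated without them: for $p=\lfloor k/2\rfloor,\dots,0$, query the undetermined vertices at distance $p$ from the reference chain. Formula (3.1) computes this distance in one pass over the coordinates.

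The complement property, although not needed, follows at once. Apply Lemma 1 to the ends of three consecutive vertices of a chain on which $\mu=p$. The vertex $y$ has $\mu(y)>p$, so it is the complement of the middle vertex. Since $\mu$ changes by at most one along an edge, $\mu(y)=p+1$, and the chain of $y$ has two fewer vertices.

The optimality in Theorem 2 concerns only schemes that treat the cubes of this split independently. We make no claim about the best algorithm on the whole grid when $m>1$.

We have not reproved the bound for the second algorithm of [3] (Theorem 6 there), because it cannot hold in general as printed. For $m=3$ it equals $\psi(n)$ times the total size of two levels of $\{2,3\}^n$, which is $O(4^n/n)$. However, for the function that equals $1$ exactly above a given level of $\Xi_4^n$, any algorithm must query that whole level, by the one-vertex argument of Section 4. Chebyshev's inequality shows that the largest level has $\Omega(4^n/\sqrt n)$ vertices. Theorem 2 does not depend on that bound.
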